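# The Sensitivity of Sequential Stochastic Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far one training example can move the iterates of dual stochastic coordinate descent. Damaskinos et al. (2021) bound this sensitivity by a quantity linear in the number of sequential updates, and conclude that privacy calls for decoupled updates. We show that sequential and decoupled updates have the same sensitivity as long as no example is visited twice. Once examples are revisited, the order matters. Consider $K$ epochs over $N$ examples with 1-Lipschitz losses, where $N$ is large relative to $K$. The sensitivity of the auxiliary vector is $\Theta_K(N^{1-2^{1-K}})$ in cyclic order, $2^{\Theta(K)}$ under random reshuffling, and at most $\sqrt{5K}$ under independent sampling. In the last case, averaging the iterates reduces it to a constant. This yields a fully sequential private algorithm that adds noise once, needs no smoothness, and runs for polylogarithmically many epochs.

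## 1 Introduction

Dual stochastic coordinate descent (SCD), also known as SDCA, is a standard solver for SVMs and other generalized linear models (Hsieh et al. 2008; Shalev-Shwartz and Zhang 2013). It keeps one dual variable per example and an auxiliary vector $v=X\alpha$. Each update sees the effect of all earlier ones.

This dependence complicates differential privacy (DP), because removing one example can alter every later update. Damaskinos et al. (2021) consider $L$ updates of magnitude at most $C$. They bound the sensitivity by $2C\sqrt{L(L+1)}$ for sequential updates and by $\sqrt2C$ for decoupled ones. Their algorithm DP-SCD therefore decouples the updates, and damps each one by a factor $L$.

The sequential bound comes from the triangle inequality, so it does not tell us whether the perturbation really spreads. We ask: *How sensitive is ordinary, sequential SCD to one example?*

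The difficulty is that SCD has memory. A perturbation of $v$ is recorded in the dual variables of other examples, and returns to $v$ when they are visited again.

**Contributions.**

- We prove that a sequential mini-batch has sensitivity $\sqrt2C$, whatever its size and even without damping.
- We determine the dependence on $N$ in cyclic order. After $1,2,3,4,\dots$ epochs the sensitivity has order $1,N^{1/2},N^{3/4},N^{7/8},\dots$. SVMs attain these orders.
- We show that random reshuffling removes the dependence on $N$, but that the sensitivity can still double in every epoch.
- We show that under independent sampling, the averaged iterate is as stable as the exact minimizer, up to a constant, at every stopping time. Logarithmic damping turns this mean-square bound into a privacy guarantee.

## 2 Preliminaries

### 2.1 Setup

We consider the objective

$$\mathcal F(\theta)=\frac1N\sum_{i=1}^N\ell_i(x_i^\top\theta)+\frac\lambda2\|\theta\|^2,\qquad\theta\in\mathbb R^M,$$

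and write $\Lambda=\lambda N$. Each example either has $\|x_i\|=1$ and a convex loss $\ell_i:\mathbb R\to\mathbb R$, or is *null*, meaning $x_i=0$ and $\ell_i=0$. Except in Theorem 1, the losses are $C$-Lipschitz.

As in Damaskinos et al., two datasets are *adjacent* if one is obtained from the other by making one example null. We denote its index by $\star$. Allowing arbitrary replacements at most doubles the sensitivities.

**Threat model.** The adversary sees the output, the hyperparameters and the sequence of visited indices. It does not see unreleased iterates. We make no use of amplification by subsampling.

### 2.2 Dual Stochastic Coordinate Descent

The dual objective is

$$\mathcal F^*(\alpha)=\frac1N\sum_i\ell_i^*(-\alpha_i)+\frac{\|X\alpha\|^2}{2\lambda N^2},\qquad \min\mathcal F^*=-\min\mathcal F .$$

SCD starts from $\alpha=0$ and $v=0$. A visit to example $j$ with *damping* $\gamma\ge1$ computes

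$$\zeta=\arg\min_\zeta\Big\{\ell_j^*(-\alpha_j-\zeta)+\frac{2\zeta x_j^\top v+\gamma\zeta^2}{2\Lambda}\Big\},\qquad \alpha_j^+=\alpha_j+\zeta,\quad v^+=v+\zeta x_j.\tag{1}$$

A visit to a null example changes nothing. The primal model is $\theta=v/\Lambda$. Standard SDCA has $\gamma=1$, and the subproblem of Damaskinos et al. has $\gamma=L$. The optimality condition of (1) is

$$(x_j^\top v+\gamma\zeta)/\Lambda\in\partial\ell_j^*(-\alpha_j^+).\tag{2}$$

For $C$-Lipschitz losses, $|\alpha_i|\le C$ at all times. Dividing the losses and $\lambda$ by $C$ divides $\alpha$ and $v$ by $C$, so we prove Theorems 2–4 with $C=1$.

An *epoch* consists of $N$ steps, and $T=KN$. We compare three orders:

- *Cyclic order* visits $1,\dots,N$ in every epoch.
- *Random reshuffling* draws a fresh uniform permutation for every epoch.
- *Independent sampling* draws every index independently and uniformly.

### 2.3 Sensitivity and Differential Privacy

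Run SCD on two adjacent datasets with the same index sequence. Primes refer to the dataset in which $\star$ is null. Put $u=v-v'$ and $a=\alpha-\alpha'$. For $\gamma=1$, define

$$S(N,K)=\sup\big(\mathbb E\|u_T\|^2\big)^{1/2},$$

where the supremum is over $M$, $\lambda$ and adjacent datasets. The subscripts cyc, rr and ind indicate the order. For comparison, the sensitivity of $v$ at the exact minimizer is $C$.

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all adjacent $D,D'$ and all events $E$. For $\epsilon<1$, two vectors at distance at most $\Delta$ satisfy this inequality after the addition of $\mathcal N(0,\sigma^2I)$ noise, provided $\sigma>\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$ (Dwork and Roth 2014, Theorem A.1).

## 3 Sensitivity of Sequential Updates

All our upper bounds start from the following comparison.

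**Lemma 1 (Coupled step).** *Suppose both runs visit $j\ne\star$, and let $z=\zeta-\zeta'$. Then*

$$(x_j^\top u+\gamma z)(a_j+z)\le0.\tag{3}$$

*For 1-Lipschitz losses, the potential $\Phi=\|u\|^2+\gamma\sum_{i\ne\star}a_i^2$ satisfies, at a visit to any $j$,*

$$\Phi^+-\Phi\le Y_j:=-2a_jx_j^\top u+\mathbf 1_{j=\star}\,(2\|u\|+4).\tag{4}$$

*Proof.* Examples that are null in both datasets contribute zero. Otherwise, (3) follows from (2) and the monotonicity of $\partial\ell_j^*$. For $j\ne\star$, expanding gives

$$\Phi^+-\Phi=2(x_j^\top u+\gamma z)(a_j+z)-2a_jx_j^\top u-(\gamma-1)z^2\le Y_j.$$

For $j=\star$, the change is $2\zeta x_\star^\top u+\zeta^2$, where $\zeta=\alpha_\star^+-a_\star$ and $|\alpha_\star^+|,|a_\star|\le1$. ∎

### 3.1 One Mini-Batch

We begin with the computation inside seqDP-SCD, the sequential baseline of Damaskinos et al.

**Theorem 1 (Sensitivity of a sequential mini-batch).** *Let the losses be convex and $\gamma\ge1$. Start both runs from the same pair $(\alpha,v)$, which need not satisfy $v=X\alpha$. Visit any sequence of distinct examples, clipping each $\zeta$ to $[-C,C]$. Then $\|u\|^2+\|a\|^2\le2C^2$.*

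*Proof.* The runs agree until $\star$ is visited. That visit makes $\|u\|^2+\|a\|^2$ at most $2C^2$.

At any later visit $a_j=0$, so (3) gives $zx_j^\top u\le-\gamma z^2$ for the unclipped steps. Clipping is nondecreasing and 1-Lipschitz, so the clipped steps differ by $\tau z$ for some $\tau\in[0,1]$. The quantity $\|u\|^2+\|a\|^2$ therefore changes by

$$2\tau zx_j^\top u+2\tau^2z^2\le2\tau(\tau-\gamma)z^2\le0.\qquad∎$$

Equality holds when $\star$ comes last and takes a step of size $C$. Thus the noise in seqDP-SCD can be reduced by a factor $\sqrt{2L(L+1)}$, to exactly the level of DP-SCD. The experiments of Damaskinos et al. use the larger noise, so they do not establish a need for decoupling.

### 3.2 Cyclic Order

Theorem 1 relies on $a_j=0$ at each visit. This fails from the second epoch on.

**Theorem 2 (Sensitivity in cyclic order).** *We have*

$$S_{\rm cyc}(N,K)\le6KC\,N^{1-2^{1-K}}.$$

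*Conversely, for each $K$ there are $\lambda_K,\Lambda_K>0$ such that, whenever $\lambda\le\lambda_K$ and $\lambda N\ge\Lambda_K$, two adjacent hinge-loss datasets in $\mathbb R^{K+4}$ satisfy $\|u_T\|=\Omega_K\big((\lambda N)^{1-2^{1-K}}\big)$. Hence $S_{\rm cyc}(N,K)=\Theta_K\big(CN^{1-2^{1-K}}\big)$.*

*Proof of the upper bound.* Let $u_{k,i}$ and $d_{k,i}$ be the values of $u$ and $a_ix_i$ after step $i$ of epoch $k$, with $d_{0,i}=0$. Then $u_{k,i}-u_{k,i-1}=d_{k,i}-d_{k-1,i}$. The sums $p_{k,i}=\sum_{l=1}^ku_{l,i}$ therefore satisfy

$$p_{k,i}-p_{k,i-1}=d_{k,i},\qquad p_{k,0}=p_{k-1,N}.$$

Let $P_k=\max_i\|p_{k,i}\|$ and $P_0=0$. For $i\ne\star$, inequality (3) says $\langle u_{k,i},d_{k,i}\rangle\le0$. Since $\|d_{k,i}\|\le2$,

$$\|p_{k,i}\|^2-\|p_{k,i-1}\|^2\le2\langle p_{k,i},d_{k,i}\rangle\le2\langle p_{k-1,i},d_{k,i}\rangle\le4P_{k-1}.$$

The visit to $\star$ adds at most 1 to the norm. Hence

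$$P_k\le1+\sqrt{P_{k-1}^2+4NP_{k-1}}.$$

Put $r_k=N^{1-2^{1-k}}$, so that $r_k^2=Nr_{k-1}$. We have $P_1\le1$, and $P_{k-1}\le br_{k-1}$ implies $P_k\le(b+3)r_k$. Thus $P_k\le3kr_k$, and $\|u_T\|\le P_K+P_{K-1}\le6Kr_K$. ∎

*Proof sketch of the lower bound.* Suppose $\|u\|=R$. A block of $q$ examples turns $u$ around a circle in angular steps $\omega\approx(qR)^{-1/2}$. Each example stores a vector of length about $R\omega$. In the next epoch these vectors are released, while interleaved examples keep $u$ aligned with them. Their lengths add up to $qR\omega\approx\sqrt{qR}$. Appendix A gives the full proof.

In particular, two cyclic epochs of an SVM solver can require $\Omega(\sqrt N)$ times more Gaussian output noise than either one epoch or the exact solution.

### 3.3 Random Reshuffling

**Theorem 3 (Sensitivity under reshuffling).** *For every $K$,*

$$(2^K-1)\,C\le\liminf_{N\to\infty}S_{\rm rr}(N,K)\le\sup_NS_{\rm rr}(N,K)\le2\cdot6^KC.$$

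*The lower bound holds for smooth losses in $\mathbb R^3$, and already for the distance between the expected outputs.*

*Proof of the upper bound.* Fix an epoch and number its states $t=0,\dots,N$. Let $d_j=a_jx_j$ and $A=\sum_{j\ne\star}a_j^2$ be evaluated at its start, so that $\sum_jd_j=u_0$. Let $\mathcal R_t$ be the set of unvisited examples, and $m_t$ the mean of $d_j$ over $\mathcal R_t$. By (4), the conditional expected increase of $\Phi$ in step $t+1$ is at most

$$-2\langle m_t,u_t\rangle+\frac{\mathbf 1_{\star\in\mathcal R_t}}{N-t}(2\|u_t\|+4).$$

The set $\mathcal R_t$ is uniform and independent of the starting state. With $w_t=(N(N-t))^{-1/2}$, the variance formula for sampling without replacement gives

$$\|m_t\|_{L^2}\le\frac{\|u_0\|_{L^2}}N+w_t\big(\sqrt{\mathbb EA}+1\big),\qquad\Big\|\frac{\mathbf 1_{\star\in\mathcal R_t}}{N-t}\Big\|_{L^2}=w_t.$$

Put $Z_0^2=\mathbb E\Phi_0$ and $Z^2=\max_t\mathbb E\Phi_t$. We have $\sum_{t<N}w_t\le2$ and $\|u_0\|_{L^2}+2\sqrt{\mathbb EA}\le\sqrt5Z_0$. Summing over $t$ and applying Cauchy–Schwarz yields

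$$Z^2\le Z_0^2+4+2Z(\sqrt5Z_0+4).$$

Hence $Z+2\le6(Z_0+2)$. Iterate over the epochs, starting from $Z_0=0$. ∎

*Proof sketch of the lower bound.* For large $N$, an epoch releases the stored vectors at a uniform rate. This pushes $u$ with constant velocity $-u_0$. If a few examples reverse the direction of $u$ early in the epoch, that push doubles its length. Appendix B gives the full proof.

### 3.4 Independent Sampling

Under independent sampling, the expected release opposes the *current* value of $u$. This follows from the exact consistency $u=Xa$.

**Theorem 4 (Sensitivity under independent sampling).** *For all $\gamma\ge1$ and $T\ge1$, with $K=T/N$,*

$$\mathbb E\|u_T\|^2\le5KC^2,\qquad\frac1T\sum_{t<T}\mathbb E\|u_t\|^2\le5C^2.$$

*If $K\ge\gamma^2$, then with probability at least $1-e^{-\gamma/32}$,*

$$\frac1T\sum_{t<T}\|u_t\|^2\le24C^2.$$

*Proof.* Write $\mathbb E_t$ for expectation given the first $t$ steps. Averaging (4) over $j$ and using $\sum_ja_jx_j=u_t$ gives

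$$N\,\mathbb E_tY_j=-2\|u_t\|^2+2\|u_t\|+4\le5-\|u_t\|^2.\tag{5}$$

Thus $\mathbb E\Phi_T+\frac1N\sum_{t<T}\mathbb E\|u_t\|^2\le5K$, which proves the first two bounds.

For the third, define

$$\Psi_t=\Phi_t+\frac1{2N}\sum_{s<t}\|u_s\|^2,\qquad B=12K,\qquad\beta=\frac\gamma{16B}.$$

Let $\tau$ be the first time at which $\Psi_t>B$. For $t<\tau$ we have $\Phi_t\le B$. Since $|a_j|\le2$ and $|a_\star|\le1$,

$$|Y_j|\le4\|u_t\|+4\le8\sqrt B,\qquad N\,\mathbb E_tY_j^2\le\frac{4B}\gamma\|u_t\|^2+32\|u_t\|^2+32.$$

The assumption $K\ge\gamma^2$ gives $\beta|Y_j|\le1$ and $32\beta\le1/4$. Using (5) and $e^y\le1+y+y^2$ for $|y|\le1$, we obtain

$$\mathbb E_te^{\beta Y_j}\le\exp\Big(\frac\beta N\Big(6-\frac12\|u_t\|^2\Big)\Big).$$

It follows that $\mathbb E_te^{\beta(\Psi_{t+1}-\Psi_t)}\le e^{6\beta/N}$ for $t<\tau$, and so $\mathbb Ee^{\beta\Psi_{T\wedge\tau}}\le e^{6\beta K}$. Markov's inequality gives

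$$\Pr[\tau\le T]\le e^{-\beta(B-6K)}=e^{-\gamma/32}.$$

On the complementary event $\Psi_T\le12K$, which implies the claim. ∎

By Jensen's inequality, the average of $v_0,\dots,v_{T-1}$ in standard SDCA has root-mean-square sensitivity at most $\sqrt5C$, however far the algorithm is from convergence.

## 4 Differentially Private Sequential SCD

Theorem 4 lets us keep $v=X\alpha$ throughout training and perturb only the output.

> **Algorithm 1: Sequential SCD with one perturbation**
>
> **Input:** $N$ examples with $C$-Lipschitz losses, $\lambda>0$, and $\epsilon,\delta\in(0,1)$.
>
> 1. Set $\gamma=\lceil32\ln(2/\delta)\rceil$ and $\sigma=7C\sqrt{2\ln(2.5/\delta)}/\epsilon$. Fix an even $K\ge\gamma^2$.
> 2. Perform $T=KN$ updates (1) with independent sampling.
> 3. Set $\bar v=\frac2T\sum_{t=T/2}^{T-1}v_t$.
> 4. Return $\hat\theta=(\bar v+\mathcal N(0,\sigma^2I))/\Lambda$.

### 4.1 Privacy Analysis

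**Theorem 5 (Privacy of Algorithm 1).** *Algorithm 1 is $(\epsilon,\delta)$-DP, even if the index sequence is published.*

*Proof.* Fix adjacent datasets. By Theorem 4 and convexity, $\|\bar v-\bar v'\|\le\sqrt{48}\,C<7C$ outside a set of index sequences of probability at most $\delta/2$. For every other sequence, the Gaussian mechanism gives the $(\epsilon,\delta/2)$ inequality in both directions. Average over the index sequence, whose law does not depend on the data. ∎

### 4.2 Convergence Analysis

**Theorem 6 (Utility of Algorithm 1).** *If $\ell_i\ge0$ and $\ell_i(0)\le1$ for all $i$, then*

$$\mathbb E\mathcal F(\hat\theta)-\min\mathcal F\le e^{-K/(2\gamma)}+\frac{4C^2+C\sigma}{\lambda N}+\frac{M\sigma^2}{2\lambda N^2}.$$

*Proof.* We adapt the descent argument of Shalev-Shwartz and Zhang (2013). The duality gap $\mathcal F(\theta)+\mathcal F^*(\alpha)$ is the mean over $j$ of

$$\mathrm{Gap}_j=\ell_j(x_j^\top\theta)+\ell_j^*(-\alpha_j)+\alpha_jx_j^\top\theta.$$

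Choose $b_j\in-\partial\ell_j(x_j^\top\theta)$, and compare the minimizer in (1) with $\zeta=(b_j-\alpha_j)/\gamma$. Convexity of $\ell_j^*$, the Fenchel equality and $|b_j-\alpha_j|\le2C$ give

$$\mathcal F^*(\alpha^+)-\mathcal F^*(\alpha)\le-\frac{\mathrm{Gap}_j-r}{\gamma N},\qquad r=\frac{2C^2}\Lambda.$$

Let $e_t$ be the expected dual suboptimality and $g_t\ge e_t$ the expected gap. Then $e_{t+1}\le e_t-(g_t-r)/(\gamma N)$. The assumptions give $e_0\le1$, so $e_{T/2}\le e^{-K/(2\gamma)}+r$. Summing over the second half of the run,

$$\mathbb E\mathcal F(\bar v/\Lambda)-\min\mathcal F\le\frac2T\sum_{t=T/2}^{T-1}g_t\le r+\frac{2\gamma}Ke_{T/2}\le2r+e^{-K/(2\gamma)}.$$

In expectation, the noise adds at most $C\sigma/\Lambda$ to each loss and exactly $\lambda M\sigma^2/(2\Lambda^2)$ to the regularizer. ∎

The first term is at most $1/N$ after $O(\log(2/\delta)\log(2N/\delta))$ epochs. The other terms have the same order as the corresponding bound for Gaussian perturbation of the exact minimizer.

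## 5 Related Work

| Computation | Sensitivity divided by $C$ | Source |
|---|---|---|
| Sequential mini-batch of size $L$ | $\le2\sqrt{L(L+1)}$ | Damaskinos et al. (2021) |
| Sequential mini-batch of size $L$ | $\sqrt2$ | Theorem 1 |
| Cyclic order | $\Theta_K(N^{1-2^{1-K}})$ | Theorem 2 |
| Reshuffling, large $N$ | $2^{\Theta(K)}$ | Theorem 3 |
| Independent sampling, averaged | $O(1+\sqrt{N/K})$ after burn-in | Implied by Shalev-Shwartz and Zhang (2013) |
| Independent sampling, averaged | $\le\sqrt5$ | Theorem 4 |

*Table 1: Sensitivity bounds for sequential dual SCD. The first two rows concern $(\alpha,v)$ and the others concern $v$.*

**Perturbation methods.** Chaudhuri et al. (2011) and Rubinstein et al. (2012) perturb the exact minimizer. An approximate minimizer can be treated by adding its optimization error to the sensitivity (see Lowy and Razaviyayn 2021). With the $O(C^2/(\lambda T))$ rate of non-smooth SDCA, that argument needs order $N$ epochs to certify sensitivity $O(C)$. Algorithm 1 needs $O(\log^2(2/\delta))$.

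Bassily et al. (2021) obtain near-linear-time private algorithms for non-smooth generalized linear models by smoothing, and Mangold et al. (2022) study private primal coordinate descent. Theorem 6 is a guarantee for the dual solver itself, and we do not claim a new minimax rate.

**Stability.** Nonexpansive updates underlie the analyses of Jain et al. (2012), Hardt et al. (2016) and Wu et al. (2017). Theorem 1 uses the same principle and also tracks the dual variables. Bassily et al. (2020) prove instability results for non-smooth gradient methods, and Attia and Koren (2021) for accelerated ones.

The closest positive results are those of Wang et al. (2021) for primal coordinate descent and Lei et al. (2026) for SVRG and SAGA. Both assume smoothness. Our potential $\Phi$ resembles those of Defazio (2016), Shalev-Shwartz (2016) and Lei et al.

**Coordinate order and projections.** The effect of order on convergence is well studied (Sun and Ye 2021; Gladin and Ibodova 2026). We know of no earlier comparison of the sensitivities of dual SCD under different orders. The square-root recursion in Theorem 2 is a discrete analogue of Tanaka's (1979) estimate for reflected paths. Both lower bounds use the classical device of turning a vector by many nearby projections, as in Hundal (2004).

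## 6 Conclusion

Sequential updates cost no extra sensitivity until examples are revisited. After that, the three usual orders behave very differently, and independent sampling is stable enough for a private algorithm without decoupling.

Our lower bounds are worst-case statements for fixed $K$ and large $N$. The constants in Algorithm 1 are not optimized, and we have not evaluated it empirically. We leave open the exact base of the exponential in Theorem 3, the tightness of the $\sqrt K$ last-iterate bound in Theorem 4, and whether its tail bound needs damping.

# Technical Appendix

## A Proof of the Lower Bound in Theorem 2

For $K=1$, a single non-null example suffices. Let $K\ge2$. We first amplify a vector in a simple planar model, and then simulate that model exactly with an SVM.

### A.1 Amplification in the Plane

Identify the plane with $\mathbb C$. A *gate* is a pair $(\nu,k)$ consisting of a unit vector and an epoch. A *program* is a list of gates, traversed once per epoch, that acts on a state $w$ initialized to 1. In epoch $k$, the gate $(\nu,k)$ stores $\langle\nu,w\rangle\nu$ and subtracts it from $w$, thereby projecting $w$ onto $\nu^\perp$. In epoch $k+1$ it adds the stored vector back. In other epochs it does nothing.

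**Lemma 2 (Amplifier).** *For every integer $q\ge256$, there is a program with $2q(K-1)$ gates whose stored vectors have length at most $16^K$, and whose state after $K$ epochs satisfies $|w|\ge4^{1-K}q^{1-2^{1-K}}$.*

*Proof.* The program consists of blocks $1,\dots,K-1$, and block $k$ first acts in epoch $k$. Let $R_k$ be the length of the state leaving block $k-1$ in epoch $k$, with $R_1=1$. We construct the blocks inductively, maintaining

$$R_k\ge1,\qquad4^{1-k}\le R_k/q^{1-2^{1-k}}\le16^{k-1}.\tag{6}$$

To define block $k$, rotate coordinates so that the state entering it in epoch $k$ is the real number $R=R_k$. Let $q\omega$ be the smallest multiple of $2\pi$ that is at least $q^{2^{-k}}$. Then

$$2\pi\le q\omega\le8q^{2^{-k}},\qquad q\omega^2\le\frac{(\sqrt q+2\pi)^2}q\le2,\qquad\cos^q\omega\ge\Big(1-\frac1q\Big)^q\ge\frac13.$$

The block is $A_1,B_1,\dots,A_q,B_q$. Gate $A_r$ projects onto the line through $e^{ir\omega}$ in epoch $k$. Gate $B_r$ projects onto the line through $t_r=-ie^{ir\omega}$ in epoch $k+1$.

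*Epoch $k$.* After $A_r$, the state is $R\cos^r\omega\,e^{ir\omega}$. Thus $A_r$ stores $(R\cos^{r-1}\omega\sin\omega)\,t_r$. These vectors sum to the real number $R(1-\cos^q\omega)\le qR\omega^2/2$.

*Epoch $k+1$.* When block $k$ is reached, the earlier blocks have released everything and the later blocks have not acted. The state is therefore $w_0-R(1-\cos^q\omega)$, where $w_0$ is the initial unit vector in the rotated coordinates.

Write the state after $B_r$ as $y_rt_r$. Then

$$y_1=\langle w_0,t_1\rangle+R\cos^q\omega\sin\omega,\qquad y_r=y_{r-1}\cos\omega+R\cos^{r-1}\omega\sin\omega\quad(r\ge2).$$

Solving the recursion gives $y_r=\cos^{r-1}\omega\,\big(y_1+(r-1)R\sin\omega\big)$. Since $(q-1)\sin\omega\ge0.99\,q\omega$ and $qR\omega\ge2\pi$,

$$|y_r|\le2qR\omega,\qquad y_q\ge\tfrac13(0.99\,qR\omega-1)\ge\tfrac14qR\omega.$$

Hence $R_{k+1}=y_q$ satisfies (6).

*Stored vectors.* Gate $A_r$ stores length at most $R\omega\le qR\omega^2$. Gate $B_1$ stores at most $1+qR\omega^2/2$, and $B_r$ stores $|y_{r-1}|\sin\omega\le2qR\omega^2$ for $r\ge2$. By (6), $qR\omega^2\le64\cdot16^{k-1}$. All these lengths are therefore at most $16^{k+1}\le16^K$. ∎

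### A.2 An Epoch Counter

Each gate must act in a prescribed epoch. The following vectors let $v$ record the epoch number.

**Lemma 3 (Clock).** *There are $\kappa\in(0,1/4]$, weights $\mu_0,\dots,\mu_K>0$, and vectors $f_0,\dots,f_K,g_1,\dots,g_K\in\mathbb R^{K+1}$ of norm at most $1/2$ with the following properties. For $Q_{-1}=0$ and $Q_j=\sum_{l\le j}\mu_lf_l$:*

1. *$\langle f_k,Q_j\rangle=2$ for $0\le j\le k-2$, and $\langle f_k,Q_j\rangle\le1-\kappa$ for $j\ge k-1$.*
2. *$\langle g_k,Q_k\rangle=1$, and $\langle g_k,Q_j\rangle=2$ for all other $j\ge0$.*

*Proof.* Let $e_0,\dots,e_K$ be the standard basis. Suppose $Q_0,\dots,Q_{k-1}$ form a basis of the span of $e_0,\dots,e_{k-1}$. Choose $f_k$ as $e_k$ plus a vector in that span, with inner product 2 with $Q_0,\dots,Q_{k-2}$ and 0 with $Q_{k-1}$. Inductively, $\langle f_l,Q_{k-1}\rangle<1$ for all $l\le k$. Choose $\mu_k>0$ so small that these inequalities also hold at $Q_k$.

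At the end, linear independence supplies the $g_k$, and the finitely many strict inequalities supply $\kappa$. To meet the norm bound, multiply all $f_k,g_k$ by a small $s>0$ and all $\mu_k$ by $s^{-2}$. This preserves the stated inner products. ∎

### A.3 Simulation by an SVM

Take $\ell_j(z)=\max(0,1-z)$, with labels absorbed into $x_j$. Update (1) with $\gamma=1$ becomes

$$\alpha_j^+=\Pi_{[0,1]}\big(\Lambda-x_j^\top\tilde v\big),\qquad\tilde v=v-\alpha_jx_j,\tag{7}$$

where $\Pi_{[0,1]}$ is projection onto $[0,1]$.

Set $q=\lfloor\kappa\Lambda/(16K)\rfloor$, and choose $\Lambda_K$ so that $q\ge256$. Take the program of Lemma 2, with $m=2q(K-1)$ gates, and put $\eta=16^{-K}/2$. We work in the orthogonal sum $\mathbb C\oplus\mathbb R^{K+1}\oplus\mathbb Rh$, where $\|h\|=1$. The dataset lists the following unit vectors in order.

1. The example $x_\star=\eta+\sqrt{1-\eta^2}\,h$, where $\eta$ is viewed as an element of $\mathbb C$.
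2. Clock groups in the order $0,K,K-1,\dots,1$. Group $k$ has $2\lceil\mu_k\Lambda/2\rceil$ examples $f_k\pm\sqrt{1-\|f_k\|^2}\,h$, with alternating signs.
3. For each gate $(\nu,k)$, the orthogonal pair
$$x^\pm=\pm\frac\nu{\sqrt2}+g(s),\qquad g(s)=sg_k+\sqrt{\tfrac12-s^2\|g_k\|^2}\;h.$$
Each gate has its own parameter $s\in[3/4,5/4]$, chosen below.

There are at most $(1+\sum_k\mu_k)\Lambda$ examples. This is at most $N$ when $\lambda\le\lambda_K:=(1+\sum_k\mu_k)^{-1}$. Fill the remaining positions with null examples.

We claim that SCD behaves as follows.

- The variable $\alpha_\star$ equals 1 from its first visit on.
- The variables of group $k$ switch from 0 to 1 in epoch $\max(k,1)$ and stay there.
- The pair for gate $(\nu,k)$ takes the values $\alpha^\pm=\frac12\mp\eta\langle\nu,w\rangle/\sqrt2$ in epoch $k$, where $w$ is the current program state. At all other visits it takes the value 0.

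An active pair contributes $g(s)-\eta\langle\nu,w\rangle\nu$ to $v$. The claim therefore implies that the planar component of $v$ equals $\eta w$ before and after each pair.

We prove the claim by induction on the steps. As long as it holds,

$$\|\tilde v-\Lambda Q\|\le2m+K+4\le\kappa\Lambda/2,\tag{8}$$

where the nominal clock position $Q$ moves along the segment $[Q_{k-1},Q_k]$ while group $k$ switches on, and is otherwise constant. In (8), the gates contribute at most $2m$ and rounding at most $K+1$. The example $\star$, an unmatched $h$-term and the removed term $\alpha_jx_j$ contribute at most 1 each.

*The example $\star$.* It is orthogonal to $Q$, so (7) and (8) give $\alpha_\star^+=1$.

*Clock examples.* In an epoch $j<k$, group $k$ is visited at $Q=Q_{j-1}$. Lemma 3 gives $x^\top\tilde v>\Lambda$, so its variables remain 0. In every other epoch, it is visited at a convex combination of points $Q_l$ with $l\ge k-1$. Then $x^\top\tilde v\le\Lambda-\kappa\Lambda/2\le\Lambda-1$, and the update returns 1.

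*A gate $(\nu,k)$ in an epoch $j\ne k$.* Here $Q=Q_j$. For every admissible $s$ we have $\langle x^\pm,\tilde v\rangle\ge\frac32\Lambda-\frac18\Lambda>\Lambda$, so both updates return 0.

*A gate $(\nu,k)$ in epoch $k$.* We fix the parameters $s$ in the order in which the gates become active. The current $v$ then involves only parameters already fixed. By (8), $|\langle g(s),v\rangle-s\Lambda|\le\Lambda/8$. The intermediate value theorem gives $s\in[3/4,5/4]$ with $\langle g(s),v\rangle=\Lambda-\frac12$. With this choice,

$$\Lambda-\langle x^\pm,v\rangle=\tfrac12\mp\eta\langle\nu,w\rangle/\sqrt2 .$$

Both values lie in $[0,1]$ by Lemma 2. Since $x^+\perp x^-$, the first update does not affect the second. This proves the claim.

Now replace $\eta$ by $-\eta$. The non-planar part of $v$ before each pair is unchanged, because it depends on an active pair only through $\alpha^++\alpha^-=1$. The same parameters $s$ therefore work, and the two datasets differ only in $x_\star$. Their outputs are $2\eta|w|$ apart. Both datasets are adjacent to the one in which $\star$ is null, so one of these two adjacent pairs has

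$$\|u_T\|\ge\eta\,4^{1-K}q^{1-2^{1-K}}=\Omega_K\big(\Lambda^{1-2^{1-K}}\big).\qquad∎$$

## B Proof of the Lower Bound in Theorem 3

Take $C=\lambda=1$ and $M=3$. Let $s_K$ be the limit inferior, as $N\to\infty$, of the supremum of $\|\mathbb Ev_T-\mathbb Ev'_T\|$ over adjacent datasets with smooth losses. It suffices to prove $s_K\ge2^K-1$.

### B.1 The Limit of Many Examples

Fix finitely many *types* $(x_j,\psi_j,p_j)$ with $\|x_j\|=1$ and weights satisfying $\sum_jp_j<1$. Each $\psi_j=-\ell_j'$ is smooth and nonincreasing, has bounded derivative, and satisfies $|\psi_j|\le1$. Use $\lfloor p_jN\rfloor$ examples of type $j$, and make the rest null. Put $G(\theta)=\sum_jp_j\psi_j(x_j^\top\theta)x_j$.

**Lemma 4 (Limit dynamics).** *As $N\to\infty$, the expected model after $K$ reshuffled epochs converges to $\theta(K)$, where*

$$\dot\theta(t)=G(\theta(t))-\theta(\lfloor t\rfloor),\qquad\theta(0)=0.\tag{9}$$

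*Proof.* By (2), a visit to an example of type $j$ sets its dual variable to $\psi_j(x_j^\top\theta^+)$. Each step moves $\theta$ by at most $2/N$.

Condition on the state at the start of an epoch. The mean of the old vectors $\alpha_ix_i$ is the starting model $\theta_0$. Split the epoch into windows of $\lceil\sqrt N\rceil$ steps. Hoeffding's inequality holds for sampling without replacement (Hoeffding 1963, Section 6). By a union bound, with probability $1-o(1)$ every full window has type frequencies $p_j+O(N^{-1/8})$ and mean old vector $\theta_0+O(N^{-1/8})$.

Within a window, $\theta$ changes by $O(N^{-1/2})$. Thus, uniformly over $n\le N$,

$$\theta_n-\theta_0=\frac1N\sum_{i<n}\big(G(\theta_i)-\theta_0\big)+O(N^{-1/8}).$$

Since $G$ is Lipschitz, Grönwall's inequality and induction over the epochs give convergence in probability. The expectations converge because $\|\theta\|\le1$. ∎

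Add a type $(e_1,\psi\equiv1,p)$ with small $p>0$, and denote the resulting solution by $\theta^p$. The two datasets are joined by $\lfloor pN\rfloor$ adjacent changes. The triangle inequality and Lemma 4 give $s_K\ge\|\theta^p(K)-\theta(K)\|/p$. Letting $p\to0$, we obtain $s_K\ge\|w(K)\|$, where

$$\dot w=e_1-w(\lfloor t\rfloor)+\nabla G(\theta(t))\,w,\qquad w(0)=0.\tag{10}$$

### B.2 Choice of the Types

Take a clock type with $x=e_3$, weight $1/2$, and $\psi(z)=\frac12-2z$ on $[-\frac18,\frac12]$, extended admissibly. With this type alone, (9) has the solution $c(t)e_3$, where

$$c(k+s)=\tfrac18\big(1-\rho^k(2e^{-s}-1)\big),\qquad 0\le s\le1,\qquad\rho=\tfrac2e-1\in(-1,0).$$

The values $c(0),\dots,c(K)$ are distinct. The function $c$ has nonzero derivative within each epoch and reverses direction between epochs.

Let $\nu_1,\dots,\nu_m$ be unit vectors in the plane spanned by $e_1,e_2$. Let $h_1,\dots,h_m\ge0$ be smooth and compactly supported. For each $r$, add two types of weight $1/(8m)$, with

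$$x=\pm\sqrt{1-\tau^2}\,\nu_r+\tau e_3,\qquad\psi(z)=-4m\tau\int_0^{z/\tau}h_r.$$

These types are admissible for small $\tau>0$. By symmetry, the solution of (9) stays on the $e_3$-axis. There the new types change $G$ by $O(\tau^2)$, so the solution $c_\tau(t)e_3$ converges uniformly to $c(t)e_3$.

On the axis, $\nabla G$ is block diagonal, with planar block $-(1-\tau^2)\sum_rh_r(c_\tau)\nu_r\nu_r^\top$. Letting $\tau\to0$ in (10) shows that $s_K\ge\|w(K)\|$ for every planar system

$$\dot w=e_1-w(\lfloor t\rfloor)-\sum_rh_r(c(t))\,\nu_r\nu_r^\top w,\qquad w(0)=0.\tag{11}$$

### B.3 Doubling in Every Epoch

The inequality $s_K\ge\|w(K)\|$ is preserved under limits of such systems. We take three limits in succession.

**Projections.** The last term of (11) cannot increase $\|w\|$, so $\|w\|\le2^K$ for all choices of $h_r$. Fix distinct levels $z_r\notin\{c(0),\dots,c(K)\}$. Let $h_r$ have support in $[z_r-b,z_r+b]$ and integral $1/b$.

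Each crossing of this interval takes time $O(b)$, during which $\int h_r(c(t))\,dt=\Omega(1/b)$. Up to an error $O(b)$, the crossing multiplies the $\nu_r$-component of $w$ by $e^{-\Omega(1/b)}$ and preserves the orthogonal component. As $b\to0$, we obtain the equation $\dot w=e_1-w(\lfloor t\rfloor)$, with a projection onto $\nu_r^\perp$ whenever $c$ crosses $z_r$.

**Sign changes.** Place $J+1$ levels near a point $z\notin\{c(0),\dots,c(K)\}$. In increasing order of level, let their lines $\nu_r^\perp$ make angles $0,\pi/J,\dots,\pi$ with $e_1$. As the levels merge, a crossing in either direction maps $ye_1$ to $-\cos^J(\pi/J)\,ye_1$.

Let $J\to\infty$. We obtain the scalar equation $\dot w=1-w(\lfloor t\rfloor)$, with a sign change at every crossing of any prescribed finite set of such points $z$.

**Placement.** Put sign changes at $c(k)\pm b$ for $k=1,\dots,K-1$, and let $b\to0$. If $c(t)=c(k)$ at a non-integer time, the two adjacent sign changes cancel. At the turning time $t=k$, there is one sign change just before $k$ and one just after.

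Let $U_k$ be the value before the first of these, with $U_0=0$ and $U_K=w(K)$. Then $w(k)=-U_k$, and the second sign change restores the value $U_k$. During the next epoch, $w$ has slope $1-w(k)=1+U_k$. Therefore

$$U_{k+1}=2U_k+1,$$

and $s_K\ge U_K=2^K-1$. ∎
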